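\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\title{Saddle Points of Lipschitz Quasar-Convex--Concave Functions:\\ Random Zeroth-Order Oracles Are Exponentially Stronger\\ than Deterministic Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study min-max problems over compact convex sets whose objective is Lipschitz, $\gamma$-quasar-convex in the minimising variable and concave in the maximising one. The centre of quasar-convexity may depend on the opponent's choice. We show that a random zeroth-order (ZO) scheme reaches expected duality gap $\epsilon$ with a number of function values polynomial in the dimension $d$, $1/\gamma$, $1/\epsilon$ and the aspect ratio of the sets. In contrast, for every fixed $\gamma<1$, sufficiently large $d$ and sufficiently small $\epsilon$, every deterministic algorithm needs $(1/\epsilon)^{\Omega(d)}$ feasible queries on a product of unit balls. This holds even if it receives all derivatives and exact best responses of both players. Up to the constant in the exponent, such algorithms are no better than grid search. At a small constant accuracy, $\mathcal O(d^2)$ random function values achieve what takes $2^{\Omega(d)}$ deterministic derivative queries. Neither quasar-convex minimisation nor convex--concave min-max optimisation has such a gap. The hard functions have very large curvature. We also give a deterministic bound that is polynomial in the Lipschitz constant of the gradient and needs only quasar-concavity in the maximising variable.
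\end{abstract}

\section{Introduction}\label{intro}
Consider the min-max problem
\begin{equation}\label{prob}
\min_{x\in\X}\ \max_{y\in\Y}\ f(x,y),
\end{equation}
where $\X\subset\R^n$ and $\Y\subset\R^m$ are compact convex sets, $f$ is Lipschitz, every $f(\cdot,y)$ is quasar-convex and every $f(x,\cdot)$ is concave. A problem of this kind appears when a loss that is quasar-convex under each weighting of the data is trained against the worst weighting. The minimiser of $f(\cdot,y)$ moves with $y$, so the worst-case loss need not inherit quasar-convexity.

Quasar-convexity was introduced by Hardt, Ma and Recht \cite{HMR} for learning linear dynamical systems. Much of the later work shows that convex guarantees survive under it. This is the case for subgradient methods \cite{JGS}, for acceleration \cite{HSS} and for acceleration with constraints \cite{MR}. Farzin, Pun, Braun and Shames \cite{FPBS} prove the same for the random zeroth-order (ZO) method of Nesterov and Spokoiny \cite{NS}, and Gbaguidi and Hermant \cite{GH} obtain accelerated ZO rates. The paper \cite{FPBS} leaves two matters open. It proposes quasar-convex min-max problems as future work. It also reports experiments in which the random ZO method beats gradient descent, and suggests that averaging over the landscape is the reason. We show that for problem \eqref{prob} random averaging gives a provable and exponential advantage.

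Several results on nonconvex min-max problems are related. Without structure, even stationary points need exponentially many queries \cite{BCCH}. Positive results are known under the Minty condition \cite{AFSZ} and under a generalised quasar condition on products of simplices \cite{Ding}. We assume neither. Rafique, Liu, Lin and Yang \cite{RLLY} find nearly stationary points of weakly convex--concave problems by a proximal method, and our algorithm applies their scheme to a smoothed objective. Daskalakis, Foster and Golowich \cite{DFG} obtain polynomial rates for smooth problems that are gradient dominated on both sides.

The closest separations between randomised and deterministic methods that we know concern minimisation. Jordan, Kornowski, Lin, Shamir and Zampetakis \cite{JKLSZ} show that deterministic algorithms need a number of queries at least linear in the dimension to find Goldstein stationary points of Lipschitz functions, whereas randomised ones are dimension-free. Lee and Valiant \cite[Example 1.5]{LV} defeat deterministic algorithms with star-convex functions that have no Lipschitz bound. Under a Lipschitz bound, however, the deterministic subgradient method minimises quasar-convex functions at a dimension-free rate. Our lower bound holds under a Lipschitz bound, concerns global solutions and is exponential. It uses the path construction of Hirsch, Papadimitriou and Vavasis \cite{HPV} for Brouwer fixed points, together with the observation in \cite{LV} that star-convexity leaves the dependence on the direction from the centre free. The new step is to realise the answers of a hard fixed-point problem by a map \emph{all} of whose linear combinations are quasar-convex.

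\paragraph{Contributions}
Let $f$ be $L_0$-Lipschitz. Let both sets have diameter at most $D$ and contain known balls of radius $r$.

\emph{(i) A polynomial random ZO method.} Algorithm~\ref{alg} returns a pair with expected duality gap at most $\epsilon$ after
\[
\mathcal O\Big(n(\sqrt n+m)\,(D/r)^2\,\big(L_0D/(\gamma\epsilon)\big)^6\Big)
\]
evaluations of $f$, all at feasible points. Neither smoothness nor weak convexity is assumed.

\emph{(ii) Deterministic methods are no better than grid search.} This is the main result. Let $\gamma<1$, $m\ge8$ and $n=2m$. On products of unit balls, and for small $\epsilon$, every deterministic algorithm needs at least $(c(1-\gamma)L_0/\epsilon)^{m/56}-1$ feasible queries, where $c>0$ is universal. The hard functions are infinitely differentiable and linear in $y$, and the algorithm may use all derivatives and both best responses. Grid search matches the bound up to the constant in the exponent.

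\emph{(iii) The role of curvature.} If $\nabla f$ is $L_1$-Lipschitz, a deterministic method needs $\widetilde{\mathcal O}((L_1D^2/(\gamma^2\epsilon))^3)$ gradients, even when $f(x,\cdot)$ is only $\gamma$-quasar-concave. Polynomial solvability in this case is essentially contained in \cite{DFG}. We include the explicit bound to show where the separation ends.

\paragraph{Outline:} Section~\ref{frame} describes the setting and the algorithm. Section~\ref{main} states the results, Section~\ref{ex} gives examples and Section~\ref{concl} lists what remains open. The lemmas are proved in Appendix~\ref{appA} and the theorems in Appendix~\ref{appB}.

\paragraph{Notation:} Vectors carry the Euclidean norm and matrices the operator norm. The closed unit ball of $\R^m$ is $\B_m$, and $\Proj_\X$ is the projection onto $\X$. We write $t_+=\max\{t,0\}$, and $G'$ for the Jacobian of a map $G$. The letter $C$ denotes universal constants that may change from line to line.

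\section{Problem Setting And Framework}\label{frame}

We use the form of quasar-convexity that does not need derivatives.

\begin{definition}[Quasar-convex function]\label{def}
Let $\gamma\in(0,1]$. A Lipschitz function $g:\X\to\R$ is $\gamma$-quasar-convex if it has a minimiser $a\in\X$, called a centre, such that
\begin{equation}\label{radial}
g(a+t(x-a))-g(a)\le t^\gamma\,(g(x)-g(a)),\qquad\forall\,x\in\X,\ t\in[0,1].
\end{equation}
It is $\gamma$-quasar-concave if $-g$ is $\gamma$-quasar-convex.
\end{definition}

Letting $t\uparrow1$ in \eqref{radial} gives, wherever $g$ is differentiable,
\begin{equation}\label{grad}
\ip{\nabla g(x)}{x-a}\ge\gamma\,(g(x)-g(a)).
\end{equation}
Conversely, if $g$ is continuously differentiable and \eqref{grad} holds on $\X$, then $t^{-\gamma}(g(a+t(x-a))-g(a))$ is nondecreasing in $t$, which gives \eqref{radial}. Definition~\ref{def} therefore agrees with the usual one \cite{HSS,MR,FPBS} for such functions.

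\begin{assumption}\label{ass}
The sets $\X\supset r\B_n$ and $\Y\supset r\B_m$ are compact and convex, with diameters at most $D$. The function $f$ is $L_0$-Lipschitz on $\X\times\Y$. For each $y\in\Y$, the function $f(\cdot,y)$ is $\gamma$-quasar-convex on $\X$, with some centre $a(y)$.
\end{assumption}

We measure the quality of a pair by its duality gap,
\[
\Gap(x,y)=\Phi(x)-\Psi(y),\qquad \Phi(x)=\max_{y'\in\Y}f(x,y'),\qquad \Psi(y)=\min_{x'\in\X}f(x',y).
\]
It bounds $\Phi(x)-\min\Phi$ from above and vanishes exactly at global saddle points. Both $\Phi$ and $\Psi$ are $L_0$-Lipschitz.

To keep all queries feasible, we smooth over balls and shrink the sets, as in \cite{FKM}. For $\alpha,\nu\in(0,1)$, $u\in\B_n$ and $v\in\B_m$, put
\[
x[u]=(1-\alpha)x+\alpha ru\in\X,\qquad y[v]=(1-\nu)y+\nu rv\in\Y,\qquad f_\alpha(x,y)=\E f(x[\bar u],y),
\]
where $\bar u$ is uniform in $\B_n$. Let $u$ and $v$ be uniform on the unit spheres, with $u,v,\bar u$ independent. The random oracle uses four function values and returns the two-point estimates (cf.\ \cite{Sha})
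\begin{equation}\label{oracle}
g_x=\frac{(1-\alpha)n}{2\alpha r}\big(f(x[u],y)-f(x[-u],y)\big)u,\qquad
g_y=\frac{(1-\nu)m}{2\nu r}\big(f(x[\bar u],y[v])-f(x[\bar u],y[-v])\big)v.
\end{equation}

\begin{algorithm}[htb]
\caption{Random Min-Max}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\alpha,\nu\in(0,1)$, $\rho,\lambda>0$, $K,T\in\mathbb N$
\State Set $z_0=0$ and draw $\hat k$ uniformly from $\{K,\dots,2K-1\}$
\For{$k=0$ to $\hat k$}
\State $(x,y)\gets(z_k,0)$
\For{$t=0$ to $T-1$}
\State Compute \eqref{oracle} at $(x,y)$ with fresh samples, and set $\tau_t=2/(t+32)$
\State $x\gets\Proj_\X\big(x-\frac{\tau_t}{\rho}(g_x+2\rho(x-z_k))\big)$, \quad $y\gets\Proj_\Y\big(y+\frac{\tau_t}{\lambda}(g_y-\lambda y)\big)$
\EndFor
\State $(z_{k+1},y_{k+1})\gets(x,y)$
\EndFor
\State \textbf{return} $(\hat x,\hat y)=(z_{\hat k+1},y_{\hat k+1})$
\end{algorithmic}
\end{algorithm}

The deterministic competitors are given a much stronger oracle.

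\begin{definition}[Deterministic algorithm]\label{det}
A deterministic algorithm with $N$ queries chooses points $x_1,\dots,x_N\in\X$ and then an output $(\hat x,\hat y)\in\X\times\Y$, each as an arbitrary function of the earlier answers. The answer at $x_i$ is the germ at $x_i$ of the map $x\mapsto f(x,\cdot)$.
\end{definition}

Two objectives give the same answer at $x_i$ precisely when they coincide on $U\times\Y$ for some neighbourhood $U$ of $x_i$. One query thus reveals $f$ and all its derivatives at $(x_i,y)$ for every $y$, and in particular a best response to $x_i$.

\section{Complexity of Random And Deterministic Methods}\label{main}

\subsection{Random Zeroth-Order Oracles}

The first lemma collects what smoothing does to the objective. Its second part is a nonsmooth counterpart of \cite[Lemma 1]{FPBS}.

\begin{lemma}\label{smooth}
Under Assumption~\ref{ass}, the following hold for all $(x,y)\in\X\times\Y$.
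\begin{enumerate}
\item[(a)] We have $|f_\alpha-f|\le\alpha L_0D$. The function $f_\alpha(\cdot,y)$ is $L_0$-Lipschitz, and its gradient is $\sqrt nL_0/(\alpha r)$-Lipschitz.
\item[(b)] $\ip{\nabla_xf_\alpha(x,y)}{x-a(y)}\ge\gamma(f_\alpha(x,y)-\Psi(y))-\alpha L_0D$.
\item[(c)] $\E g_x=\nabla_xf_\alpha(x,y)$, $\E\|g_x\|^2\le2nL_0^2$ and $\E\|g_y\|^2\le2mL_0^2$.
\item[(d)] If $f$ is concave in $y$, then $\ip{\E g_y}{y'-y}\ge f_\alpha(x,y')-f_\alpha(x,y)-2\nu L_0D$ for all $y'\in\Y$.
\end{enumerate}
\end{lemma}

It matters that $y$ is not perturbed in $g_x$. Averaging over $y$ would mix functions with different centres, and the proof of (b) would fail.

\begin{theorem}\label{upper}
Let Assumption~\ref{ass} hold, let $f$ be concave in $y$, and let $0<\epsilon\le L_0D$. Define
\[
\eta=\frac\epsilon6,\quad \alpha=\frac{\gamma\eta}{L_0D},\quad \rho=\frac{\sqrt nL_0}{\alpha r},\quad \lambda=\frac{\eta}{D^2},\quad A=\frac{4\rho D^2}{\gamma^2},\quad \zeta=\frac{\eta^2}{A},\quad \nu=\frac{\zeta}{8L_0D},
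\]
\[
\sigma^2=\frac{20(\sqrt n+m)L_0^2D^2}{\eta},\qquad K=\lceil A/\eta\rceil,\qquad T=\lceil8\sigma^2/\zeta\rceil .
\]
Then Algorithm~\ref{alg} satisfies $\E\,\Gap(\hat x,\hat y)\le\epsilon$, and its number of function evaluations is at most
\[
8KT=\mathcal O\bigg(n(\sqrt n+m)\Big(\frac Dr\Big)^2\Big(\frac{L_0D}{\gamma\epsilon}\Big)^6\bigg).
\]
\end{theorem}

Since $\Gap$ is continuous and $\epsilon$ is arbitrary, $f$ has a saddle point. This existence statement is in the spirit of Debreu's theorem \cite{Deb}, as the sets of best responses are star-shaped.

\subsection{Deterministic Algorithms}

The lower bound rests on two lemmas. In both, $\beta_0\in(0,1)$ is a sufficiently small universal constant and
\begin{equation}\label{range}
m\ge8,\qquad 0<\beta\le\beta_0,\qquad 1\le M\le\beta^{-m/8}.
\end{equation}
The first is a Euclidean version of the fixed-point lower bound of \cite{HPV}. We prove it in the form that we need.

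\begin{lemma}\label{brouwer}
Assume \eqref{range}. Points $p_1,\dots,p_M\in\R^m$ are presented one at a time, and each must be answered by a vector before the next is seen. The answers can be chosen so that, at the end, there is a $C\beta^{-2}$-Lipschitz map $S:\R^m\to\B_m$, vanishing for $\|p\|\ge2$, such that the $i$-th answer equals $S(p_i)$ and
\[
\|p_i-S(p_i)\|\ge\beta^2/120,\qquad i=1,\dots,M.
\]
\end{lemma}

The second is the main construction. It shows that exponentially many local observations of an \emph{arbitrary} small Lipschitz perturbation of the identity are consistent with quasar-convexity.

\begin{lemma}\label{embed}
Assume \eqref{range}. Let $\gamma\in(0,1)$, $\delta=(1-\gamma)/30$ and $\X=\B_m\times\B_m$. Let $x_i=(p_i,z_i)\in\X$ for $i=1,\dots,M$, and let $w:\B_m\to2\delta\B_m$ be $\Lambda$-Lipschitz with $\Lambda\ge1$. There is an infinitely differentiable map $G:\R^{2m}\to\R^m$ with the following properties.
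\begin{enumerate}
\item[(a)] $G(p,z)=p+(1-\|p\|^2)\,w(p_i)$ in a neighbourhood of $x_i$, for each $i$.
\item[(b)] $G(p,z)=p$ when $\|p\|=1$, and $G$ has a zero in $\X$. On $\X$, we have $\|G\|\le2$ and $\|G'\|\le C\Lambda\beta^{-3}$.
\item[(c)] For every $y\in\R^m$, the function $\ip{y}{G(\cdot)}$ is $\gamma$-quasar-convex on $\X$, with minimum $-\|y\|$.
\end{enumerate}
\end{lemma}

The idea is to place all the centres in an $m$-dimensional affine subspace, chosen after the queries are known. Quasar-convexity then compares only points that lie in the same direction from this subspace. For a suitable subspace, queries with different $p$ lie in well separated directions, so their values can be prescribed separately. Finally, $G$ is modified near each query so that its derivatives do not reveal the subspace.

\begin{theorem}\label{lower}
There is a universal constant $c>0$ with the following property. Let $m\ge8$, $\X=\B_m\times\B_m$, $\Y=\B_m$, $\gamma\in(0,1)$ and $0<\epsilon\le c(1-\gamma)L_0$. For every deterministic algorithm with
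\[
N\le\Big(\frac{c(1-\gamma)L_0}{\epsilon}\Big)^{m/56}-1
\]
queries, there is an infinitely differentiable $f$, linear in $y$ and satisfying Assumption~\ref{ass} with $r=1$ and $D=3$, on which
\[
\Gap(\hat x,\hat y)\ge\Phi(\hat x)-\min_\X\Phi>\epsilon .
\]
This remains true if the algorithm is told that $(-y/\|y\|,0)$ minimises $f(\cdot,y)$ for every $y\ne0$.
\end{theorem}

The two theorems combine as follows.

\begin{corollary}\label{sep}
Fix $\gamma\in(0,1)$. Consider the functions that satisfy Assumption~\ref{ass} with $L_0=1$ on the sets of Theorem~\ref{lower} and are concave in $y$. There is $\epsilon_\gamma>0$ such that, for all $m\ge8$ and $\epsilon\le\epsilon_\gamma$:
\begin{enumerate}
\item[(a)] the deterministic query complexity of reaching gap $\epsilon$ is $(1/\epsilon)^{\Theta(m)}$;
\item[(b)] Algorithm~\ref{alg} reaches gap $\epsilon$ with probability at least $2/3$ using $\mathcal O(m^2(\gamma\epsilon)^{-6})$ function values.
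\end{enumerate}
At $\epsilon=\epsilon_\gamma$, the two counts are $2^{\Theta(m)}$ and $\mathcal O(m^2)$, with constants depending on $\gamma$.
\end{corollary}

\begin{remark}
The separation needs both the opponent and the nonconvexity. If $f$ does not depend on $y$, then \eqref{grad} and the regret bound of the projected subgradient method give accuracy $\epsilon$ in $\mathcal O((L_0D/(\gamma\epsilon))^2)$ deterministic steps. If $f$ is convex in $x$, subgradient descent-ascent needs $\mathcal O((L_0D/\epsilon)^2)$ steps. Theorem~\ref{lower} applies with a linear opponent and with $\gamma$ arbitrarily close to one.
\end{remark}

\subsection{Objectives With Lipschitz Gradients}

The hard functions have enormous second derivatives near the queried points. The next theorem shows that this cannot be avoided.

\begin{theorem}\label{twosided}
Let Assumption~\ref{ass} hold and let $\nabla f$ be $L_1$-Lipschitz on $\X\times\Y$. Let each $f(x,\cdot)$ be $\gamma$-quasar-concave, with a centre that may depend on $x$. For $0<\epsilon\le L_1D^2$, a deterministic algorithm finds a pair with gap at most $\epsilon$ using
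\[
\mathcal O\bigg(\Big(\frac{L_1D^2}{\gamma^2\epsilon}\Big)^3\log\frac{2(L_0D+L_1D^2)}{\gamma\epsilon}\bigg)
\]
gradients, or $n+m+1$ times as many function values.
\end{theorem}

\section{Illustrative Examples}\label{ex}

\subsection{The Worst of Several Losses}
Suppose that every convex combination of finitely many Lipschitz losses $\ell_j$ is $\gamma$-quasar-convex. Minimising $\max_j\ell_j$ is an instance of \eqref{prob} in which $\Y$ is a simplex, viewed in its affine hull. Theorem~\ref{upper} solves it with polynomially many evaluations.

The lower bound also applies. Take the $2m$ losses $f(\cdot,\pm e_j)$, where $f$ comes from Theorem~\ref{lower} and the $e_j$ are the coordinate vectors. Their convex combinations are sections of $f$. Their maximum lies between $\Phi/\sqrt m$ and $\Phi$, and $\min\Phi=0$. Hence Theorem~\ref{lower} holds for this problem with $\epsilon$ replaced by $\sqrt m\,\epsilon$ in its hypotheses.

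\subsection{Robust Fractional Objectives}
Let $f(x,y)=g(x,y)/Z(x)$, where $g$ is Lipschitz and convex--concave, and $Z$ is affine and positive on $\X$. Put $\gamma=\min Z/\max Z$, and let $a$ minimise $f(\cdot,y)$. The function $g(\cdot,y)-\Psi(y)Z$ is convex, nonnegative and zero at $a$, and $Z(a+t(x-a))\ge(\gamma+(1-\gamma)t)Z(x)\ge t^{1-\gamma}Z(x)$. These two facts give \eqref{radial}. So $f$ is quasar-convex--concave, with a centre that in general depends on $y$.

\section{Conclusions And Open Directions}\label{concl}

Lipschitz quasar-convex--concave problems can be solved globally with polynomially many random function values. For each $\gamma<1$, deterministic algorithms suffer the curse of dimensionality on them, whatever derivatives they use. In this class, random smoothing achieves something that exact gradients at deterministic points cannot.

Three questions are not settled here. First, Theorem~\ref{lower} excludes the star-convex case $\gamma=1$. Second, we do not know whether a polynomial randomised method exists when $f$ is nonsmooth and only quasar-concave in $y$, since smoothing in $x$ then mixes functions with different centres. Third, we do not claim that the exponents of $1/\epsilon$ in Theorems~\ref{upper} and~\ref{twosided} are optimal.

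\appendix
\section{Proofs of the Lemmas And Auxiliary Results}\label{appA}

\begin{proof}[Proof of Lemma~\ref{smooth}]
The first two claims in (a) follow from $\|x[\bar u]-x\|\le\alpha D$ and the Lipschitz bound on $f$. By Rademacher's theorem and the divergence theorem,
\begin{equation}\label{stokes}
\nabla_xf_\alpha(x,y)=(1-\alpha)\,\E\nabla_xf(x[\bar u],y)=\frac{(1-\alpha)n}{\alpha r}\,\E\big[f(x[u],y)\,u\big].
\end{equation}
For a unit vector $e$ we have $\E|\ip ue|\le1/\sqrt n$. The last expression in \eqref{stokes} is therefore $\sqrt nL_0/(\alpha r)$-Lipschitz in $x$.

For (b), write $a=a(y)$ and $(1-\alpha)(x-a)=(x[\bar u]-a)+\alpha(a-r\bar u)$. Almost surely $x[\bar u]$ is an interior point of $\X$ at which $f(\cdot,y)$ is differentiable. Insert this decomposition in the middle expression of \eqref{stokes}. Then apply \eqref{grad} to the first term and $\|a-r\bar u\|\le D$ to the second.

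For (c), unbiasedness follows from \eqref{stokes} and symmetry. The function $\phi(u)=\frac12(f(x[u],y)-f(x[-u],y))$ is odd and $\alpha rL_0$-Lipschitz. For $n\ge2$, the Poincar\'e inequality on the sphere gives $\E\phi^2\le(\alpha rL_0)^2/(n-1)\le2(\alpha rL_0)^2/n$. The final bound is immediate for $n=1$. Hence $\E\|g_x\|^2\le2nL_0^2$. The same argument, conditionally on $\bar u$, applies to $g_y$.

For (d), the analogue of \eqref{stokes} shows that $\E g_y$ is the gradient of $y\mapsto\E f_\alpha(x,y[\bar v])$, with $\bar v$ uniform in $\B_m$. This function is concave and lies within $\nu L_0D$ of $f_\alpha(x,\cdot)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{brouwer}]
\emph{Step 1: the path.} We keep an ordered list of points. When $p_i$ arrives we append it, and then append four vertices $v_{4i-3},\dots,v_{4i}\in\B_m$. At the end we append three more vertices. Each vertex is chosen at distance at least $\beta$ from the linear span of any three or fewer earlier points of the list.

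This is possible. The list has at most $8M$ points. The points of $\B_m$ within $\beta$ of a subspace of dimension at most three are covered by $(3/\beta)^3$ balls of radius $2\beta$. By \eqref{range}, the forbidden fraction of the volume of $\B_m$ is at most
\[
(8M)^3(3/\beta)^3(2\beta)^m\le24^3(2\beta^{1/4})^m<1 .
\]

Put $v_0=0$, $J=4M$ and $\varrho=\beta^2/40$. Let $\Gamma:(-\infty,J+3]\to\B_m$ be piecewise linear with $\Gamma(j)=v_j$, and zero for $t\le0$. It is $2$-Lipschitz.

Consider a vector $\kappa v_{j+1}+\kappa'v_j+b$, where $j\ge1$, $\kappa\in[0,1)$, $\kappa'\ge1-2\kappa$, and $b$ lies in the span of at most two points listed before $v_j$. Its norm is at least $\kappa\beta$, and also at least $(1-2\kappa)\beta-\kappa$. Use the first bound if $\kappa\ge\beta/4$ and the second otherwise. The norm is thus at least $\beta^2/4=10\varrho$. Writing $t=j+\kappa$, we obtain
\begin{align}
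\|\Gamma(t)-\mu\Gamma(t')\|&\ge10\varrho&&\text{if }t\ge1,\ t'\le t-1,\ \mu\in[0,1],\label{far1}\\
\|\Gamma(t)-p_i\|&\ge10\varrho&&\text{if }t\ge4i-3.\label{far2}
\end{align}
For \eqref{far1}, note that $\Gamma(t')$ combines at most two vertices, of index at most $j$, and that its coefficient on $v_j$ is at most $\kappa$.

\emph{Step 2: the map.} For $0\le\tau\le J$, define
\[
d_\tau(p)=\min_{0\le t\le\tau}\|p-\Gamma(t)\|,\qquad I_\tau(p)=\{t\in[0,\tau]:\|p-\Gamma(t)\|\le4\varrho\}.
\]
If $d_\tau(p)\ge3\varrho$, put $S_\tau(p)=0$. Otherwise put
\[
s_\tau(p)=\max_{t\in I_\tau(p)}\Big(t+3-\frac{6}{\varrho}\|p-\Gamma(t)\|\Big),\qquad
S_\tau(p)=\min\Big\{1,\Big(2-\frac{d_\tau(p)}\varrho\Big)_+\Big\}\,\Gamma(s_\tau(p)).
\]
The map $S_\tau$ depends on $\Gamma$ only up to time $\tau+3$. We may therefore answer $p_i$ by $S_{4i-3}(p_i)$. Let $S=S_J$, and drop the subscript $J$ elsewhere too. By \eqref{far2}, $I(p_i)=I_{4i-3}(p_i)$, so the $i$-th answer equals $S(p_i)$. Also, $S(p)=0$ whenever $d(p)\ge2\varrho$, and in particular for $\|p\|\ge2$.

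By \eqref{far1}, any two elements of $I(p)$ differ by less than one. Suppose that $d(p)<3\varrho$, and let $t_0$ attain this distance. Then
\begin{equation}\label{sbound}
t_0+3-6d(p)/\varrho\le s(p)\le t_0+4-6d(p)/\varrho ,
\end{equation}
and a maximiser $t$ in the definition of $s(p)$ satisfies $\|p-\Gamma(t)\|\le d(p)+\varrho/6$. This $t$ belongs to $I(p')$ whenever $\|p'-p\|\le\varrho/2$. Thus $s$ is locally $6/\varrho$-Lipschitz on $\{d<3\varrho\}$. It follows that $S$ is $13/\varrho$-Lipschitz locally, and hence globally.

\emph{Step 3: the displacement.} Let $p=p_i$ and $d=d(p)$. If $d\ge2\varrho$, then $S(p)=\Gamma(0)$ and $\|p-S(p)\|\ge d$. Otherwise $s(p)\le4i\le J$, so $\Gamma(s(p))\in\Gamma([0,J])$. There are three cases.
\begin{itemize}
\item If $d\le\varrho/3$, then $S(p)=\Gamma(s(p))$, and $s(p)\ge t_0+1$ by \eqref{sbound}. Inequality \eqref{far1} gives $\|p-S(p)\|\ge10\varrho-d$.
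\item If $\varrho/3\le d\le\varrho$, then $S(p)\in\Gamma([0,J])$, so $\|p-S(p)\|\ge d$.
\item If $\varrho\le d<2\varrho$, then $s(p)\le t_0-2$. For $t_0\ge1$, \eqref{far1} gives $\|p-S(p)\|\ge10\varrho-d$. For $t_0<1$, we have $S(p)=0=\Gamma(0)$, so $\|p-S(p)\|\ge d$.
\end{itemize}
In all cases the displacement is at least $\varrho/3=\beta^2/120$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{embed}]
We may assume that the $x_i$ are distinct. Write $w_i=w(p_i)$.

\emph{Step 1: the hidden subspace.} Let $U$ be a uniformly random orthogonal $m\times m$ matrix, and let $\theta$ be independent and uniform in $\frac12\B_m$. Define the affine map
\[
q(p,z)=z-\tfrac12Up-\theta,\qquad q_i=q(x_i).
\]
Then $\|q\|\le2$ on $\X$. We impose the following conditions, the last two for all pairs with $p_i\ne p_j$:
\begin{enumerate}
\item[(1)] $\|q_i\|\ge\beta$;
\item[(2)] $\|q_i-q_j\|\ge\beta\|p_i-p_j\|$;
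\item[(3)] the line through $q_i$ and $q_j$ has distance at least $\beta$ from the origin.
\end{enumerate}
Condition (1) fails only if $\theta$ lies in a given ball of radius $\beta$. Condition (2) fails only if the uniform unit vector $U(p_i-p_j)/\|p_i-p_j\|$ lies in a given ball of radius $2\beta$. The difference $q_i-q_j$ does not depend on $\theta$. So, given $U$, condition (3) fails only if $\theta$ lies within $\beta$ of a given line. Each of these events has probability at most $(C\beta)^{m-1}$. By \eqref{range}, $3M^2(C\beta)^{m-1}<1$, and we fix $U$ and $\theta$ for which all the conditions hold.

Let $\omega_i=q_i/\|q_i\|$. Computing the area of the triangle $0,q_i,q_j$ in two ways gives
\begin{equation}\label{angle}
\|\omega_i-\omega_j\|\ge\sin\angle(q_i,q_j)\ge\frac{\beta^2}{4}\|p_i-p_j\|.
\end{equation}
This holds trivially when $p_i=p_j$.

\emph{Step 2: prescribing the values.} By \eqref{angle}, the assignment $\omega_i\mapsto w_i$ is well defined and Lipschitz with constant $\Lambda_1=4\Lambda\beta^{-2}$. Extend it to $\R^m$ with the same constant by Kirszbraun's theorem, project the values onto $2\delta\B_m$, and mollify at a radius $\varsigma>0$ to be fixed below. The result is a smooth $\Lambda_1$-Lipschitz map $h$ with $\|h\|\le2\delta$ and $\|h(\omega_i)-w_i\|\le\Lambda_1\varsigma$.

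Choose a smooth function $\phi:[0,\infty)\to[0,1]$ that vanishes on $[0,\beta/2]$, equals one on $[\beta,\infty)$ and satisfies $|t\phi'(t)|\le2$. Put
\[
W_0(x)=\phi(\|q(x)\|)\,h\big(q(x)/\|q(x)\|\big),
\]
with $W_0=0$ where $q=0$. This map is smooth and Lipschitz with a constant $\Lambda_2=C\Lambda\beta^{-3}$ that does not depend on $\varsigma$. If $q(a)=0$, then $q(a+t(x-a))=tq(x)$. Only the factor $\phi$ varies along such a ray, so
\begin{equation}\label{W0}
\|W_0(x)\|\le2\delta,\qquad\|W_0'(x)(x-a)\|\le4\delta\quad\text{whenever }q(a)=0 .
\end{equation}

\emph{Step 3: hiding the derivatives.} Choose $t_0>0$ such that the closed balls of radius $t_0$ around the $x_i$ are disjoint and miss $(0,\theta)$. This is possible since $q(0,\theta)=0\ne q_i$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one near zero and to zero on $[t_0,\infty)$, with
\[
|t\chi'(t)|\le\delta/(6\Lambda_2).
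\]
A sufficiently slow cutoff in the variable $\log t$ has these properties. Now fix $\varsigma$ so that $\Lambda_1\varsigma\sup|\chi'|\le\delta/6$, and define
\[
W(x)=W_0(x)+\sum_i\chi(\|x-x_i\|)\,(w_i-W_0(x)),\qquad G(x)=p+(1-\|p\|^2)\,W(x).
\]
Near $x_i$ we have $W=w_i$, which proves (a).

At distance $t\le t_0$ from $x_i$, the Jacobian $W'$ differs from $(1-\chi(t))W_0'$ by a matrix of norm at most
\[
|\chi'(t)|\,\|w_i-W_0(x)\|\le|\chi'(t)|\,(\Lambda_2t+\Lambda_1\varsigma)\le\delta/3.
\]
The diameter of $\X$ is less than $3$, and $W(x)$ is a convex combination of points of $2\delta\B_m$. With \eqref{W0}, this gives
\begin{equation}\label{W}
\|W\|\le2\delta,\qquad\|W'\|\le\Lambda_2+\delta,\qquad\|W'(x)(x-a)\|\le5\delta\quad\text{for }x,a\in\X\text{ with }q(a)=0.
\end{equation}
Since also $G(0,\theta)=0$, part (b) follows.

\emph{Step 4: quasar-convexity.} The case $y=0$ is trivial, and by scaling we may assume $\|y\|=1$. Let $a=(-y,\ \theta-\frac12Uy)$. Then $a\in\X$ and $q(a)=0$. For $x=(p,z)\in\X$, put
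\[
s=1+\ip yp,\qquad b=1-\|p\|^2,\qquad g=1+\ip y{G(x)}=s+b\,\ip y{W(x)}.
\]
Since $2s-b=\|p+y\|^2$, we have $0\le b\le2s$. By \eqref{W},
\[
(1-4\delta)s\le g\le(1+4\delta)s.
\]
Thus $g\ge0$ on $\X$ and $g(a)=0$, so $a$ minimises $\ip yG$, with value $-1$.

Let $\partial$ denote the derivative at $x$ in the direction $x-a$. Then $\partial s=s$ and $\partial b=-2\ip p{p+y}=2b-2s$, so $|\partial b|\le2s$. Using \eqref{W} again,
\[
\partial g\ge s-2s\cdot2\delta-2s\cdot5\delta=(1-14\delta)s\ge\gamma(1+4\delta)s\ge\gamma g,
\]
because $18\delta\le1-\gamma$. This is \eqref{grad}, and (c) follows.
\end{proof}

Both upper bounds use the next two lemmas.

\begin{lemma}\label{seq}
Let $0<\eta\le A$, $\Delta_k\ge0$ and $0\le\omega_k\le A$. Suppose that, for all $k\ge0$,
\[
\Delta_{k+1}\le\Delta_k-(\omega_k^2-\eta^2)/A\qquad\text{and}\qquad\Delta_{k+1}\le\omega_k+2\eta .
\]
Then $\frac1K\sum_{k=K}^{2K-1}\omega_k^2\le6\eta^2$ for $K=\lceil A/\eta\rceil$.
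\end{lemma}
\begin{proof}
Let $b_k=(\Delta_k-3\eta)_+$. If $b_{k+1}>0$, then $A\ge\omega_k\ge b_{k+1}+\eta$. Hence $b_k\ge b_{k+1}+b_{k+1}^2/A$, and
\[
\frac1{b_{k+1}}-\frac1{b_k}\ge\frac1{A+b_{k+1}}\ge\frac1{2A}.
\]
It follows that $b_K\le2A/K\le2\eta$, so $\Delta_K\le5\eta$. Summing the first hypothesis from $K$ to $2K-1$ gives $\sum(\omega_k^2-\eta^2)\le5A\eta\le5K\eta^2$.
\end{proof}

\begin{lemma}\label{prox}
Let $P:\X\to\R$ be continuous, $\rho>0$, $A=4\rho D^2/\gamma^2$ and $0<\eta\le A$. Put $\zeta=\eta^2/A$ and $K=\lceil A/\eta\rceil$. Suppose that for each $z\in\X$ the function $P+\rho\|\cdot-z\|^2$ has a unique minimiser $x(z)$ on $\X$, and that
\begin{equation}\label{dom}
P(x(z))-\min P\le\frac{2\rho D}{\gamma}\|x(z)-z\|+\eta .
\end{equation}
If random points $z_k\in\X$ satisfy $\rho\,\E\|z_{k+1}-x(z_k)\|^2\le\zeta$ for all $k$, then
\[
\frac1K\sum_{k=K}^{2K-1}\frac{2\rho D}{\gamma}\,\E\|x(z_k)-z_k\|\le\sqrt6\,\eta .
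\]
\end{lemma}
\begin{proof}
Let $V(z)=P(x(z))+\rho\|x(z)-z\|^2$, and put
\[
\Delta_k=\E V(z_k)-\min P,\qquad\omega_k=\frac{2\rho D}\gamma\big(\E\|x(z_k)-z_k\|^2\big)^{1/2}\le A.
\]
Taking $x(z_k)$ as a candidate in the minimum that defines $V(z_{k+1})$ gives $\Delta_{k+1}\le\E P(x(z_k))-\min P+\zeta$. The right-hand side equals $\Delta_k-\omega_k^2/A+\zeta$. By \eqref{dom}, it is also at most $\omega_k+2\eta$. Apply Lemma~\ref{seq} and Jensen's inequality.
\end{proof}

\section{Proofs of the Theorems And the Corollary}\label{appB}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $F(x,y)=f_\alpha(x,y)-\frac\lambda2\|y\|^2$ and $P(x)=\max_{y\in\Y}F(x,y)$. Fix $z\in\X$. By Lemma~\ref{smooth}(a), the function $H=F+\rho\|x-z\|^2$ is $\rho$-strongly convex in $x$. It is $\lambda$-strongly concave in $y$. Hence it has a unique saddle point $(x^*,y^*)$, with $x^*=x(z)$ and $P(x^*)=F(x^*,y^*)$. Since $P$ is $L_0$-Lipschitz, $\|x^*-z\|\le L_0/\rho$.

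\emph{Step 1: the exact proximal step.} Optimality of $x^*$ gives
\[
\ip{\nabla_xf_\alpha(x^*,y^*)}{x^*-a(y^*)}\le2\rho D\|x^*-z\|.
\]
By Lemma~\ref{smooth}(b) and $\alpha L_0D=\gamma\eta$,
\begin{equation}\label{key}
f_\alpha(x^*,y^*)-\Psi(y^*)\le\frac{2\rho D}\gamma\|x^*-z\|+\eta .
\end{equation}
As $f_\alpha(\cdot,y^*)\ge\Psi(y^*)$, we have $\min P\ge\Psi(y^*)-\frac\lambda2\|y^*\|^2$. So \eqref{key} implies \eqref{dom}. Moreover, $\Phi(x^*)\le P(x^*)+\alpha L_0D+\lambda D^2/2\le f_\alpha(x^*,y^*)+\frac32\eta$, and therefore
\begin{equation}\label{gapstar}
\Gap(x^*,y^*)\le\frac{2\rho D}\gamma\|x^*-z\|+\frac52\eta .
\end{equation}

\emph{Step 2: the inner loop.} At an inner iterate $(x,y)$, write $\tilde g_x=g_x+2\rho(x-z)$, $\tilde g_y=g_y-\lambda y$ and $Q=\rho\|x-x^*\|^2+\lambda\|y-y^*\|^2$. Lemma~\ref{smooth}(c,d), strong convexity and strong concavity give
\[
\ip{\E\tilde g_x}{x-x^*}+\ip{\E\tilde g_y}{y^*-y}\ge H(x,y^*)-H(x^*,y)+\frac Q2-2\nu L_0D\ge Q-\frac\zeta4 .
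\]
We have $\|x-z\|^2\le2\|x-x^*\|^2+2L_0^2/\rho^2$, $\lambda D\le L_0$ and $nL_0^2/\rho\le\sqrt n\,\eta$. Hence
\[
\frac{\E\|\tilde g_x\|^2}\rho+\frac{\E\|\tilde g_y\|^2}\lambda\le16Q+\frac{20nL_0^2}\rho+\frac{6mL_0^2}\lambda\le16Q+\sigma^2 .
\]
Let $R_t$ be the expectation of $Q$ after $t$ inner steps. Projections are nonexpansive and $\tau_t\le1/16$, so
\[
R_{t+1}\le(1-2\tau_t+16\tau_t^2)R_t+\tau_t\zeta/2+\tau_t^2\sigma^2\le(1-\tau_t)R_t+\tau_t\zeta/2+\tau_t^2\sigma^2 .
\]
Initially $R_0\le L_0^2/\rho+\lambda D^2\le2\eta\le\sigma^2/8$. Induction gives $R_t\le\zeta/2+4\sigma^2/(t+32)$, and so $R_T\le\zeta$.

\emph{Step 3: the output.} Regard the outer loop as running indefinitely, independently of $\hat k$. By Steps 1 and 2, Lemma~\ref{prox} applies. We have $\rho\ge\lambda$ and $A\ge4L_0^2D^2/\eta$. Replacing $(x^*,y^*)$ by the last inner iterate therefore increases the expected gap by at most
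\[
L_0\sqrt{\zeta/\rho}+L_0\sqrt{\zeta/\lambda}\le2L_0D\sqrt{\eta/A}\le\eta.
\]
With \eqref{gapstar}, this yields $\E\,\Gap(\hat x,\hat y)\le(\sqrt6+\frac52+1)\eta\le\epsilon$. Finally, $KT=\mathcal O((A/\eta)^2\sigma^2/\eta)$ and $A/\eta=4\sqrt n\,(D/r)L_0^2D^2/(\gamma^3\eta^2)$, which gives the stated count.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $M=N+1$ and $\delta=(1-\gamma)/30$, and regard $\hat x$ as a last query $x_M$. Let $\beta$ satisfy \eqref{range}; its value is fixed at the end. Put $\kappa=L_0\beta^5/C_1$, where $C_1$ is a large universal constant.

When the algorithm queries $x_i=(p_i,z_i)$, present $p_i/\delta$ to the procedure of Lemma~\ref{brouwer}. Its answer determines $w(p_i)$, where
\[
w(p)=-\frac{\delta\,S(p/\delta)}{1-\|p\|^2}\quad\text{if }\|p\|\le2\delta,\qquad w(p)=0\quad\text{otherwise}.
\]
Reply to the algorithm with the germ at $x_i$ of
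\[
((p,z),y)\mapsto\kappa\,\ip y{\,p+(1-\|p\|^2)\,w(p_i)}.
\]

Once the run is over, $S$ and $w$ are defined everywhere. The map $w$ is $C\beta^{-2}$-Lipschitz and satisfies $\|w\|\le2\delta$. Take $G$ from Lemma~\ref{embed}, and set $f(x,y)=\kappa\ip y{G(x)}$. By parts (b) and (c) of that lemma, $f$ satisfies Assumption~\ref{ass} if $C_1$ is large enough. The same parts show that $(-y/\|y\|,0)$ minimises $f(\cdot,y)$ for $y\ne0$.

By part (a), every reply was the true answer for $f$. The algorithm is deterministic, so on $f$ it makes the same queries and returns the same output. Now $\Phi=\kappa\|G\|$ has minimum zero, while
\[
\Phi(\hat x)=\kappa\,\|p_M-\delta S(p_M/\delta)\|\ge\frac{\kappa\delta\beta^2}{120}=c_1(1-\gamma)L_0\beta^7
\]
for a universal $c_1>0$.

Choose $\beta$ so that the last expression equals $2\epsilon$, and let $c=c_1\beta_0^7/2$. The assumption on $\epsilon$ gives $\beta\le\beta_0$. The assumption on $N$ gives $M\le(\beta_0/\beta)^{m/8}\le\beta^{-m/8}$. So \eqref{range} holds, and the proof is complete.
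\end{proof}

\begin{proof}[Proof of Corollary~\ref{sep}]
Let $\epsilon_\gamma=\min\{c(1-\gamma),2^{-14}\}^2$. For $\epsilon\le\epsilon_\gamma$, Theorem~\ref{lower} requires at least $\epsilon^{-m/112}-1\ge\epsilon^{-m/224}$ queries.

For the deterministic upper bound, evaluate $f$ on the product of $\epsilon/4$-nets of $\X$ and $\Y$, which has at most $(C/\epsilon)^{3m}$ points. Return a minimax point $\hat x$ and a maximin point $\hat y$ of the resulting table. Then $\Phi(\hat x)\le\min\Phi+\epsilon/2$ and $\Psi(\hat y)\ge\max\Psi-\epsilon/2$. Since a saddle point exists, the gap is at most $\epsilon$.

Part (b) is Theorem~\ref{upper} with accuracy $\epsilon/3$, followed by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{twosided}]
We use Lemma~\ref{prox} with $P=\Phi$, $\rho=L_1$ and $\eta=\epsilon/6$, which fixes $A$, $\zeta$ and $K$. Each proximal problem is solved by ascent on its dual function, which also underlies the analysis in \cite{ZXSL}.

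\emph{Step 1: the dual function.} Fix $z$. The function $H(x,y)=f(x,y)+\rho\|x-z\|^2$ is $\rho$-strongly convex in $x$. So is its maximum over $y$, whose minimiser is $x(z)$ and whose minimum we call $V$. Let $\bar x(y)$ minimise $H(\cdot,y)$ on $\X$, and put $\psi(y)=H(\bar x(y),y)\le V$. Strong convexity shows that $\bar x$ is $1$-Lipschitz. By Danskin's theorem, $\nabla\psi(y)=\nabla_yf(\bar x(y),y)$, and this gradient is $2\rho$-Lipschitz.

Define $e(y)=\gamma^{-1}\max_{y'\in\Y}\ip{\nabla\psi(y)}{y'-y}$. Quasar-concavity gives the first of the inequalities below. Quasar-convexity and optimality of $\bar x(y)$ give the second. Strong convexity and $H(x(z),y)\le V$ give the third.
\begin{align}
V-\psi(y)\le\Phi(\bar x(y))-f(\bar x(y),y)&\le e(y),\label{d1}\\
f(\bar x(y),y)-\Psi(y)&\le\frac{2\rho D}\gamma\|\bar x(y)-z\|,\label{d2}\\
\rho\|x(z)-\bar x(y)\|^2&\le2(V-\psi(y)).\label{d3}
\end{align}
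At a maximiser $y$ of $\psi$ we have $e(y)=0$. Then $\bar x(y)=x(z)$ and $\Phi(x(z))=f(x(z),y)$. Since $\Psi(y)\le\min\Phi$, inequality \eqref{d2} yields \eqref{dom}.

\emph{Step 2: evaluating the dual gradient.} Put
\[
\eta'=\frac\zeta{11},\qquad A'=\frac{36\rho D^2}{\gamma^2},\qquad\vartheta=\min\Big\{\frac{\gamma\eta'}{6\rho D},\frac\eta{L_0}\Big\},
\]
so that $\rho\vartheta^2\le\eta'^2/A'$ and $\vartheta\le D$. The map $x\mapsto\Proj_\X(x-\nabla_xH(x,y)/(3\rho))$ is a $2/3$-contraction with fixed point $\bar x(y)$. Hence $\mathcal O(\log(D/\vartheta))$ gradients produce a point within $\vartheta/2$ of $\bar x(y)$ and a vector within $\rho\vartheta$ of $\nabla\psi(y)$.

This remains true if each gradient of $f$ has error at most $\rho\vartheta/4$. Such an estimate at $\xi\in\X\times\Y$ is given by finite differences at the $n+m+1$ feasible points $(1-t)\xi$ and $(1-t)\xi+tre_i$, for small enough $t>0$, where the $e_i$ are the coordinate vectors.

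\emph{Step 3: dual ascent.} Starting from $y^0=0$, let $y^{j+1}=\Proj_\Y(y^j+\hat g_j/(4\rho))$, where $\|\hat g_j-\nabla\psi(y^j)\|\le\rho\vartheta$. Write $d_j=\|y^{j+1}-y^j\|$ and $\omega_j=(6d_j+\vartheta)\rho D/\gamma\le A'$. The optimality condition of the projection and the smoothness of $\psi$ give $e(y^{j+1})\le\omega_j$ and
\[
\psi(y^{j+1})-\psi(y^j)\ge3\rho d_j^2-\rho\vartheta d_j\ge2\rho d_j^2-\frac{\rho\vartheta^2}4\ge\frac{\omega_j^2-\eta'^2}{A'} .
\]
By \eqref{d1}, Lemma~\ref{seq} applies to $\Delta_j=V-\psi(y^j)$ with parameters $A'$ and $\eta'$. Among the first $2\lceil A'/\eta'\rceil$ steps, choose one with the smallest $d_j$, and put $y^+=y^{j+1}$. Then $e(y^+)\le\frac52\eta'$. Let $z^+$ be the computed approximation of $\bar x(y^+)$. By \eqref{d1} and \eqref{d3},
\[
\rho\|z^+-x(z)\|^2\le10\eta'+2\rho\vartheta^2\le\zeta.
\]

\emph{Step 4: the output.} Starting from $z_0=0$, let $(z_{k+1},y_{k+1})$ be the pair $(z^+,y^+)$ obtained with $z=z_k$. Return the pair for which $\|z_{k+1}-z_k\|$ is smallest among $k<2K$. Since $(2\rho D/\gamma)\sqrt{\zeta/\rho}=\eta$, Lemma~\ref{prox} shows that this $k$ satisfies
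\[
\frac{2\rho D}\gamma\|z_{k+1}-z_k\|\le(\sqrt6+1)\eta.
\]
Add \eqref{d1} and \eqref{d2} at $y=y_{k+1}$, and then move from $\bar x(y_{k+1})$ to $z_{k+1}$. This gives
\[
\Gap(z_{k+1},y_{k+1})\le\frac52\eta'+(\sqrt6+1)\eta+\frac{2\rho D}\gamma\vartheta+L_0\vartheta\le5\eta\le\epsilon .
\]
The number of gradients is $\mathcal O(K(A'/\eta')\log(D/\vartheta))=\mathcal O((A/\eta)^3\log(D/\vartheta))$, which is the stated bound.
\end{proof}

\end{document}
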